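# A short proof of the recovery bounds for block $q$-ratio sparsity minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of Zhou's error bounds for least squares penalized by the ratio $\|z\|_{2,1}/\|z\|_{2,q}$, $1<q\le\infty$. The minimizer is compared only with the true signal and with its own multiples, and no subgradients are used. Under the original hypotheses, the bounds for block $k$-sparse signals improve by a factor of at least $\frac32k^{1-1/q}$. The bounds for block compressible signals and for the two constrained models are also proved in full.

## 1. Introduction

Compressive sensing asks for a structured signal $x\in\mathbb R^N$ to be estimated from measurements $y=Ax+\varepsilon$, where $A\in\mathbb R^{m\times N}$ is known and $\varepsilon$ is noise. Ratios of norms promote sparsity in a scale invariant way. Examples are the $\ell_1/\ell_2$ method (Rahimi et al., 2019; Xu et al., 2020) and the $\ell_1/\ell_q$ method (Zhou and Yu, 2020).

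For block sparse signals, Zhou (2021) studied the ratio $\|z\|_{2,1}/\|z\|_{2,q}$ and bounded the recovery error through the $q$-ratio block constrained minimal singular value (BCMSV). Theorems 1 and 2 of that paper carry the constrained analysis of Zhou and Yu (2020) over to blocks and add a Dantzig-type constraint. Its main result, Theorem 3, treats the unconstrained model, and its Theorem 4 is the compressible version.

We know of no other proof of these last two theorems. The recent guarantees of Yu and Huang (2026) and Zhao et al. (2026) concern constrained ratio models. Tao and Zhang (2021) study the existence of solutions of the unconstrained $\ell_1/\ell_2$ model. Hu et al. (2026) derive error bounds by comparing objective values, but for the penalty $\ell_1-\ell_2$.

Zhou's proof follows the usual analysis of the lasso (Tang and Nehorai, 2011; Zhang, 2015; Wang et al., 2019). It changes variables and places the error $h=\hat x-x$ in a cone. It then uses a subgradient equation to bound $\|A^TAh\|_{2,\infty}$ in terms of $\lambda/\|\hat x\|_{2,q}$, converts this into a bound on $\|Ah\|_2^2$, and uses the equation again to control $\lambda/\|\hat x\|_{2,q}$.

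Our observation is that these estimates can all be replaced by one triangle inequality. The objective value already bounds the residual, so $h$ satisfies a tube constraint as well as a cone constraint, as in Candès et al. (2006). The resulting estimate implies the stated one because a BCMSV never exceeds $\|A\|_2$. Our contributions are as follows.

1. We prove Theorems 3 and 4 of Zhou (2021) without the change of variables, the subdifferential, the estimate of $A^TAh$, or any lower bound on $\|\hat x\|_{2,q}$. This also closes a gap, since the subgradient equation used there is not valid.
2. We obtain smaller bounds that do not involve $\|A\|_2$. For $q=2$, the new $\ell_{2,q}$ bound is asymptotically attained.
3. We derive all four theorems from one elementary cone estimate, which we prove here.

The cone estimate, the upper bound on $\|\hat x\|_{2,q}$ and the treatment of the constrained models are condensed forms of arguments in Zhou and Yu (2020) and Zhou (2021). We claim no new idea in those parts.

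### 1.1. Organization and Notations

Section 2 recalls the models. Section 3 contains the proofs, with the theorems numbered as in Zhou (2021). The main theorem needs only Proposition 1 and Definition 2, so Section 3.1 may be skipped. Section 4 gives two examples, and Section 5 concludes.

A vector $z\in\mathbb R^N$ is divided into blocks $z[1],\dots,z[M]$, and $\|z\|_{2,p}$ is the $\ell_p$ norm of $(\|z[j]\|_2)_{j\le M}$. It is block $k$-sparse if at most $k$ blocks are non-zero. We write $z_S$ for $z$ with the blocks outside $S$ set to zero, and $\|A\|_2$ for the spectral norm.

We fix $q\in(1,\infty]$ and an integer $1\le k\le M$, reading $q/(q-1)$ as $1$ when $q=\infty$. Let $S$ index $k$ blocks of $x$ of largest $\ell_2$ norm, and put
$$s=k^{1-1/q},\qquad \sigma=\|x-x_S\|_{2,1}.$$
Thus $\sigma$ is the error of best block $k$-sparse approximation. By Hölder's inequality, $\|z_S\|_{2,1}\le s\|z\|_{2,q}$ for every $z$. The letter $h$ always denotes $\hat x-x$.

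## 2. Minimization of the block $q$-ratio sparsity

**Definition 1** (Zhou and Yu, 2017). The block $q$-ratio sparsity of $z\ne0$ is
$$k_q(z)=r(z)^{\frac q{q-1}},\qquad\text{where}\quad r(z)=\frac{\|z\|_{2,1}}{\|z\|_{2,q}}.$$

We set $r(0)=1$. Then $r(z)\ge1$ and $\|z\|_{2,1}=r(z)\|z\|_{2,q}$ for all $z$, and $r(z)\le s$ for block $k$-sparse $z$.

The constrained models are
$$\min_z\ r(z)\quad\text{subject to}\quad\|y-Az\|_2\le\eta,\tag{1a}$$
$$\min_z\ r(z)\quad\text{subject to}\quad\|A^T(y-Az)\|_{2,\infty}\le\mu.\tag{1b}$$
For $\lambda>0$, the unconstrained model is
$$\min_z\ F(z),\qquad F(z)=\tfrac12\|y-Az\|_2^2+\lambda r(z).\tag{2}$$

A solution means a global minimizer. Our results also hold if $z=0$ is excluded from the minimization. For (1a) and (1b), we only compare $\hat x$ with a non-zero $x$. For (2), $F(0)$ is the limit of $F$ along vectors with one non-zero block, so a minimizer over $z\neq0$ is also a minimizer over $\mathbb R^N$.

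## 3. Recovery analysis

We begin by showing that if $r(\hat x)$ is not much larger than $r(x)$, then $h$ is small or has a small ratio. The case distinction in (b) is the one used for the lasso by Zhang (2015); see also Cahill and Mixon (2014).

**Proposition 1.** *Let $\kappa\in[0,1)$, and let $x,\hat x\in\mathbb R^N$ satisfy*
$$\big(r(\hat x)-r(x)\big)\|\hat x\|_{2,q}\le\kappa\|h\|_{2,1}.\tag{3}$$
*Then*
$$(1-\kappa)\|h\|_{2,1}\le\big(2s+r(x)\big)\|h\|_{2,q}+2\sigma.\tag{4}$$
*In particular:*

*(a) If $x$ is block $k$-sparse, then $r(h)\le 3s/(1-\kappa)$.*

*(b) For any $x$, either $\|h\|_{2,q}\le\sigma/s$ or $r(h)\le(4s+r(x))/(1-\kappa)$.*

**Proof.** In each block, the triangle inequality gives
$$\|h[j]\|_2+\|x[j]\|_2-\|\hat x[j]\|_2\le2\min\{\|h[j]\|_2,\|x[j]\|_2\}.$$
Sum over $j$, taking the first entry of the minimum on $S$ and the second off $S$:
$$\|h\|_{2,1}\le 2s\|h\|_{2,q}+2\sigma+\|\hat x\|_{2,1}-\|x\|_{2,1}.$$
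This yields (4), because
$$\begin{aligned}\|\hat x\|_{2,1}-\|x\|_{2,1}&=\big(r(\hat x)-r(x)\big)\|\hat x\|_{2,q}+r(x)\big(\|\hat x\|_{2,q}-\|x\|_{2,q}\big)\\&\le\kappa\|h\|_{2,1}+r(x)\|h\|_{2,q}.\end{aligned}$$
For (a), use $\sigma=0$ and $r(x)\le s$ in (4). For (b), if the first alternative fails, use $\sigma<s\|h\|_{2,q}$ in (4). $\square$

The BCMSV measures how well $A$ acts on vectors with a small ratio.

**Definition 2** (Wang et al., 2019). For $u\ge1$, the $q$-ratio BCMSV of $A$ is
$$\beta_{q,u}(A)=\min_{z\ne0,\ k_q(z)\le u}\frac{\|Az\|_2}{\|z\|_{2,q}}.$$

For $t\ge1$ we abbreviate $b(t)=\beta_{q,\,t^{q/(q-1)}}(A)$. By definition,
$$r(z)\le t\quad\Longrightarrow\quad b(t)\|z\|_{2,q}\le\|Az\|_2\quad\text{and}\quad\|z\|_{2,1}\le t\|z\|_{2,q}.\tag{5}$$
The function $b$ is non-increasing. Testing the minimum on a vector with one non-zero block gives
$$b(t)\le\|A\|_2.\tag{6}$$

### 3.1. Constrained Models

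Here we assume that $\|\varepsilon\|_2\le\eta$ for (1a) and $\|A^T\varepsilon\|_{2,\infty}\le\mu$ for (1b). Put
$$E(t)=\frac{2\eta}{b(t)}\ \text{ for (1a)},\qquad E(t)=\frac{2t\mu}{b(t)^2}\ \text{ for (1b)}.$$

**Theorem 1.** *Let $x\neq0$ be block $k$-sparse, let $t=3s$, and suppose $b(t)>0$. Every solution $\hat x$ of (1a) or (1b) satisfies*
$$\|h\|_{2,q}\le E(t),\qquad\|h\|_{2,1}\le tE(t).$$

**Proof.** Since $x$ is feasible, $r(\hat x)\le r(x)$. Thus (3) holds with $\kappa=0$, and Proposition 1(a) gives $r(h)\le t$. We now apply (5). For (1a),
$$b(t)\|h\|_{2,q}\le\|Ah\|_2\le2\eta.$$
For (1b), we have $\|A^TAh\|_{2,\infty}\le2\mu$, so
$$b(t)^2\|h\|_{2,q}^2\le\langle h,A^TAh\rangle\le2\mu\|h\|_{2,1}\le2t\mu\|h\|_{2,q}.$$
In both cases $\|h\|_{2,q}\le E(t)$, and hence $\|h\|_{2,1}\le tE(t)$. $\square$

**Theorem 2.** *Let $x\ne0$, let $t=4s+r(x)$, and suppose $b(t)>0$. Every solution $\hat x$ of (1a) or (1b) satisfies*
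$$\|h\|_{2,q}\le E(t)+\frac\sigma s,\qquad\|h\|_{2,1}\le\big(2s+r(x)\big)E(t)+\Big(4+\frac{r(x)}s\Big)\sigma.$$

**Proof.** Again (3) holds with $\kappa=0$. By Proposition 1(b), either $\|h\|_{2,q}\le\sigma/s$ or $r(h)\le t$. In the latter case, the two displays in the preceding proof give $\|h\|_{2,q}\le E(t)$. This proves the first bound, and (4) then gives the second. $\square$

### 3.2. Unconstrained Model

We come to the main theorem. The bounds (9) are those of Zhou (2021, Theorem 3), where strict inequality is assumed in (7).

**Theorem 3.** *Let $x$ be block $k$-sparse, let $\kappa\in(0,1)$ and $t=3s/(1-\kappa)$, and suppose that $b(t)>0$ and*
$$\lambda\ge\max\left(\frac{1-\kappa}{2(\kappa+2)}\cdot\frac{\|\varepsilon\|_2^2}{s},\ \ \frac{\|A^T\varepsilon\|_{2,\infty}}{\kappa}\cdot\frac{\|y\|_2}{b(t)}\right).\tag{7}$$
*Put $R=\sqrt{\|\varepsilon\|_2^2+2s\lambda}$. Every solution $\hat x$ of (2) satisfies*
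$$\|h\|_{2,q}\le\frac{\|\varepsilon\|_2+R}{b(t)},\qquad\|h\|_{2,1}\le t\,\frac{\|\varepsilon\|_2+R}{b(t)}.\tag{8}$$
*In particular,*
$$\|h\|_{2,q}\le\frac{s\|A\|_2}{b(t)^2}\cdot\frac{3(\kappa+1)}{1-\kappa}\,R,\qquad\|h\|_{2,1}\le\frac{s^2\|A\|_2}{b(t)^2}\cdot\frac{9(\kappa+1)}{(1-\kappa)^2}\,R.\tag{9}$$

**Proof.** The first condition in (7) says exactly that $R^2\le2\lambda t$. Since $F(\hat x)\le F(x)$ and $r(x)\le s$,
$$\|\varepsilon-Ah\|_2^2+2\lambda r(\hat x)\ \le\ \|\varepsilon\|_2^2+2\lambda r(x)\ \le\ R^2\ \le\ 2\lambda t.\tag{10}$$
Hence $\|Ah\|_2\le\|\varepsilon\|_2+R$ and $r(\hat x)\le t$.

Rescaling $\hat x$ does not change the penalty, so $c=1$ minimizes $\|y-cA\hat x\|_2^2$ over $c>0$. Thus $A\hat x\perp y-A\hat x$, and by (5),
$$b(t)\|\hat x\|_{2,q}\le\|A\hat x\|_2\le\|y\|_2.$$

Expanding the square in (10) gives $\lambda\big(r(\hat x)-r(x)\big)\le\langle A^T\varepsilon,h\rangle\le\|A^T\varepsilon\|_{2,\infty}\|h\|_{2,1}$. By the second condition in (7),
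$$\big(r(\hat x)-r(x)\big)\|\hat x\|_{2,q}\le\frac{\|A^T\varepsilon\|_{2,\infty}\|y\|_2}{\lambda\,b(t)}\,\|h\|_{2,1}\le\kappa\|h\|_{2,1}.\tag{11}$$

Proposition 1(a) now gives $r(h)\le t$, so (8) follows from (5) and $\|Ah\|_2\le\|\varepsilon\|_2+R$. Finally, $t\ge3$ and (6) give
$$\|\varepsilon\|_2+R\le2R\le(\kappa+1)\,t\,\frac{\|A\|_2}{b(t)}\,R,$$
which turns (8) into (9). $\square$

**Remark.** Equation (35) in the arXiv version of Zhou (2021) asserts that
$$\|\hat x\|_{2,q}\,A^T(A\hat x-y)=-\lambda g,$$
where $g$ is a subgradient of $\|\cdot\|_{2,1}$ at $\hat\alpha=\hat x/\|\hat x\|_{2,q}$. Its derivation omits the constraint $\|\hat\alpha\|_{2,q}=1$, and the equation fails at every non-zero solution. Indeed, its inner product with $\hat\alpha$ reads $\langle A\hat x,A\hat x-y\rangle=-\lambda r(\hat x)<0$, contradicting the orthogonality above. Theorem 3 shows that the stated result is nevertheless true.

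The same argument covers block compressible signals.

**Theorem 4.** *Let $x\in\mathbb R^N$ and $\kappa\in(0,1)$, and put*
$$\tau=\frac{3r(x)}{1-\kappa},\qquad t=\frac{4s+r(x)}{1-\kappa},\qquad R=\sqrt{\|\varepsilon\|_2^2+2r(x)\lambda}.$$
*Suppose that $b(\tau),b(t)>0$ and that (7) holds with $(r(x),\tau)$ in place of $(s,t)$. With $E=(\|\varepsilon\|_2+R)/b(t)$, every solution $\hat x$ of (2) satisfies*
$$\|h\|_{2,q}\le E+\frac\sigma s,\qquad\|h\|_{2,1}\le\frac{2s+r(x)}{1-\kappa}\,E+\frac{4+r(x)/s}{1-\kappa}\,\sigma.\tag{12}$$

**Proof.** Up to (11), the preceding proof uses sparsity only through $r(x)\le s$. It therefore applies with $(r(x),\tau)$ in place of $(s,t)$, and gives both (3) and $\|Ah\|_2\le\|\varepsilon\|_2+R$. By Proposition 1(b) and (5), either $\|h\|_{2,q}\le\sigma/s$ or $\|h\|_{2,q}\le E$. This proves the first bound, and (4) then gives the second. $\square$

**Remark.** Theorem 4 of Zhou (2021) is (12) with $E$ replaced by
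$$E'=\frac{(\kappa+1)\,t'\,\|A\|_2\,R}{b(t')^2},\qquad t'=\frac t{1-\kappa},$$
where the denominators $b(\tau)$ and $b(t')$ are understood to be positive. It follows from ours, because $b(t')\le b(t)$, $t'\ge5$ and (6) give $E\le2R/b(t')\le E'$.

## 4. Examples

These examples are not needed for the proofs. They indicate how far Theorem 3 can be improved. In both, $q=2$, all blocks have length one, and $e_j$ denotes the $j$-th coordinate vector.

### 4.1. Sharpness of the error bound

Let $A=I$, $\varepsilon=0$, $x=e_1+\dots+e_k$ and $\lambda=(\sqrt k+1)/2$. Then $b\equiv1$, condition (7) holds, and $F(e_1)=\lambda\sqrt k$.

We claim that $e_1$ solves (2). If $z=0$ or $r(z)>\sqrt k$, then $F(z)>\lambda\sqrt k$. Otherwise,
$$\|x-z\|_2^2\ge k-\frac{\langle x,z\rangle^2}{\|z\|_2^2}\ge k-r(z)^2,$$
and so
$$F(z)-\lambda\sqrt k\ge\tfrac12\big(\sqrt k-r(z)\big)\big(r(z)-1\big)\ge0.$$

The error of this solution is $\|h\|_2=\sqrt{k-1}$, while the first bound in (8) is $\sqrt{k+\sqrt k}$. Their ratio tends to $1$ as $k\to\infty$. The first bound in (9) is more than $3\sqrt k$ times as large.

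### 4.2. The two conditions on $\lambda$

Neither condition in (7) can be deleted. Take $N=64$, $k=1$ and $\kappa=1/4$, so that $t=4$. For $0<\delta<1$ and $a>0$, let
$$w=\tfrac18(1,\dots,1)^T,\qquad A=I-(1-\delta)ww^T,\qquad\varepsilon=w,\qquad x=ae_1.$$
Then $\|A\|_2=1$. Also $b(4)\ge1/2$, since $r(z)\le4$ implies $|\langle w,z\rangle|\le\|z\|_2/2$. A solution $\hat x$ exists because $F$ is coercive and lower semicontinuous.

The vector $z^*=x+w/\delta$ has zero residual, so $F(\hat x)\le F(z^*)$ gives
$$\big(1-\delta\langle w,h\rangle\big)^2=\langle w,y-A\hat x\rangle^2\le2\lambda\big(r(z^*)-1\big).$$
Whenever the right side is at most $1/4$, we have $\|h\|_2\ge1/(2\delta)$. This happens for small $\delta$ in each of the following cases.

- Let $a=1$ and $\lambda=1/56$, and use $r(z^*)\le8$. The second entry of the maximum in (7) is at most $2\delta$, so the second condition holds.
- Let $a=\delta^{-2}$ and $\lambda=1$, and use $r(z^*)=r(e_1+\delta w)\to1$. The first entry of the maximum in (7) is $1/6$, so the first condition holds.

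In each case the error tends to infinity as $\delta\to0$, while the right sides of (8) and (9) stay bounded.

## 5. Conclusion

We have proved the four recovery theorems of Zhou (2021) under their original hypotheses. For the unconstrained model, the single comparison (10) bounds the residual, the ratio $r(\hat x)$ and the difference $r(\hat x)-r(x)$. Together with scale invariance, it places the error in a tube and a cone, and the definition of the BCMSV finishes the proof. This removes the subgradient analysis and sharpens the bounds.
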